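# Approximation thresholds for the max-out min-in problem and for weighted independent sets in degenerate graphs, under the small-set expansion hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized max-out min-in problem asks for a vertex set that maximizes the sum of its weighted degrees minus $3\lambda$ times the weight of the edges inside it. For large $\lambda$ it becomes a weighted independent set problem. Let $d$ be a large fixed integer. We (i) give a randomized polynomial-time algorithm with ratio $\ln d/(16d)$ for this problem, and for maximum weight independent set, on $d$-degenerate graphs; (ii) prove that the order $\log d/d$ is optimal for the independent set problems, assuming the small-set expansion hypothesis; (iii) show, with no assumption, that the weighted Lovász theta function has worst-case gap $\Theta(d/\log d)$ on these graphs; and (iv) determine the best ratio on arbitrary weighted graphs as $(e+o(1))\ln(3\lambda)/(3\lambda)$ when $\lambda\to\infty$, assuming the unique games conjecture for the hardness part.

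*Keywords:* Combinatorial optimization, Weighted graphs, Independent sets, Degeneracy, Semidefinite programming, Computational complexity

## 1. Introduction

The max-out min-in problem (MOMIP) was proposed by Cerdeira et al. (2023) as a way to select variables or clusters without fixing their number. They proved it NP-hard and placed it in a family with a penalty parameter $\lambda$. That family runs from the maximum cut to a problem which they posed at the end of their paper: cover as many edges as possible with an independent dominating set. How well can these problems be solved when the penalty is large?

Since the objective rewards vertices of high degree, it is natural to measure sparsity in a way that allows them. A graph is *$d$-degenerate* if its vertices can be ordered so that each has at most $d$ earlier neighbors. For maximum weight independent set on these graphs, the method of Hochbaum (1983) gives ratio $2/(d+1)$. The best guarantee known to us is $\Omega(\log d/(d\log\log d))$, due to Halldórsson (2000); see also Kako et al. (2009).

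The known hardness bound, $O(\log^2d/d)$, is inherited from graphs of maximum degree $d$ (Austrin et al., 2011; Bhangale and Khot, 2022). For fixed maximum degree $d$ and unit weights, Bansal et al. (2018) attain that bound up to powers of $\log\log d$. Their extra logarithm comes from Ramsey-type theorems. In triangle-free graphs, such a logarithmic gain is known to survive when degree is replaced by degeneracy (Martinsson, 2025).

We prove that it does not survive for approximation. Under the small-set expansion hypothesis, the optimal ratio on $d$-degenerate graphs is $\Theta(\log d/d)$, both for weighted independent sets and for the problem of Cerdeira et al. The corresponding statement about the theta function is unconditional. We also find the optimal ratio for a large finite penalty on arbitrary graphs, including its leading constant, under the unique games conjecture.

Several ingredients have earlier sources. Gaussian rounding for independent sets comes from Karger et al. (1998) and Halperin (2002). Encoding small-set expansion by tuples of vertices follows Raghavendra and Steurer (2010), Raghavendra et al. (2012) and Manurangsi (2018). Lemma 3 is a form of the reverse hypercontractivity of Borell (1982), proved by martingales in the manner of Neveu (1976). Attaching new vertices to all tuples of old ones goes back to Zykov (1949). Our main step is to attach whole copies of a hard instance and to repeat this operation. Each repetition takes, roughly, the square root of the factor to be removed, and the costs of the repetitions are summable.

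Section 2 defines the problems and states the theorems. Section 3 contains the reduction. Section 4 analyzes the semidefinite model, and Section 5 applies both to MOMIP. Section 6 lists open questions.

## 2. Problem formulation

Let $G=(V,E,w)$ have non-negative edge weights. Write $\deg(u)=\sum_v w_{uv}$, and let $w(S)$ be the total weight of the edges inside $S$. For $\lambda>0$, MOMIP($\lambda$) maximizes

$$\phi_\lambda(S)=\sum_{u\in S}\deg(u)-3\lambda\,w(S).$$

The maximum cut is the case $\lambda=2/3$, and the original MOMIP is the case $\lambda=1$. In MOMIP($\infty$) only independent sets are allowed.

We call MOMIP($\infty$) on simple unweighted graphs the *independent cut problem* (ICP). It is the closing problem of Cerdeira et al. (2023), because an independent set extends to a dominating one without loss. We write MWIS for maximum weight independent set with arbitrary non-negative vertex weights.

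### A quadratic formulation and its semidefinite relaxation

All these problems have the form

$$\text{maximize}\quad \sum_{u\in S}c_u-\sum_{uv\in E,\ u,v\in S}q_{uv},\qquad c,q\ge0. \tag{1}$$

Independence is enforced by $q_{uv}=c_u+c_v$: deleting an end of an edge inside $S$ then never lowers the value.

The relaxation of (1) has a unit vector $y_0$ and vectors $y_u$, $u\in V$:

$$\text{maximize}\ \sum_u c_ux_u-\sum_{uv\in E}q_{uv}z_{uv},\quad\text{where}\quad x_u=\langle y_0,y_u\rangle=\|y_u\|^2,\quad z_{uv}=\langle y_u,y_v\rangle\ge0\ \ (uv\in E). \tag{2}$$

Requiring $z_{uv}=0$ on all edges gives the weighted Lovász theta function. As usual, we disregard the arbitrarily small error made in solving (2). An algorithm has *ratio* $\rho$ if its expected value is at least $\rho$ times the optimum.

### Hypotheses and main results

Let $P$ be the random walk matrix of a regular graph on a set $X$. Measures, means and inner products on $X$ refer to the uniform distribution. The *small-set expansion hypothesis* (SSEH) of Raghavendra and Steurer (2010) says that for every $\eta>0$ there is $\delta>0$ for which the following cases are NP-hard to distinguish.

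- **Yes:** some set $Z$ of measure $\delta$ has $\langle 1_Z,P1_Z\rangle\ge(1-\eta)\delta$.
- **No:** every set $Z$ of measure $\delta$ has $\langle 1_Z,P1_Z\rangle\le\eta\delta$.

We may assume that $\delta|X|$ is an integer and at least 2. A random $Z$ then has expected value $\langle 1_Z,P1_Z\rangle\ge\delta^2/2$, so we may also assume $\delta\le2\eta$.

SSEH implies the unique games conjecture (UGC) of Khot (2002). A proof of the UGC has been announced (see Buhai et al., 2026), but we keep it as an explicit assumption.

**Theorem 1.** *There are absolute constants $C$ and $k_0$ with the following property. Fix an integer $d$ and $\lambda\in(0,\infty]$ with $k=\min\{d,3\lambda\}\ge k_0$. On weighted $d$-degenerate graphs:*

*(a) MOMIP($\lambda$) has a randomized polynomial-time algorithm with ratio $\ln k/(16k)$;*

*(b) under SSEH, it is NP-hard to attain ratio $C\ln k/k$.*

*Both statements also hold for MWIS and for ICP, with $k=d$.*

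**Theorem 2.** *Over all vertex-weighted $d$-degenerate graphs, the supremum of the ratio of the theta function to the maximum weight of an independent set is $\Theta(d/\log d)$.*

**Theorem 3.** *On arbitrary weighted graphs, as $\lambda\to\infty$, MOMIP($\lambda$) has a randomized polynomial-time algorithm with ratio $(e-o(1))\ln(3\lambda)/(3\lambda)$. Under the UGC, it is NP-hard to attain ratio $(e+o(1))\ln(3\lambda)/(3\lambda)$.*

## 3. Computational complexity

Fix a large integer $d$, and put

$$L=\ln d,\qquad \gamma=\frac1{30L},\qquad r=\lceil\log_2L\rceil,\qquad m_i=\Big\lceil \frac L{i^2}\Big\rceil,\qquad D_i=\Big\lfloor\frac d{2^i}\Big\rfloor\quad(1\le i\le r).$$

For large $d$ we have $288\le m_i\le2L/i^2$ and $D_i\ge d/2^{i+1}$. Moreover,

$$\gamma\sum_i m_i\le\frac19,\qquad \sum_iD_i\le d. \tag{3}$$

### Samplers

Let $(\Omega,\nu)$ be a finite probability space, whose points we call *labels*. A *sampler* consists of a finitely valued random variable $B$, the *pool*, and a rule for drawing a label $\omega$ given $B$. The unconditional distribution of $\omega$ must be $\nu$. For a function $f$ on $\Omega$, write $f_B=\mathbb E[f(\omega)\mid B]$. The sampler has *quality $m$* if

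$$\mathbb E\,\frac1{f_B}\le2\,(\mathbb Ef)^{-1-288/m}\qquad\text{for all } f:\Omega\to[\tfrac1{d+1},1]. \tag{4}$$

Such a sampler hits small sets. Let $D\le d$, and draw $\omega_1,\dots,\omega_D$ independently from one pool. For every $f:\Omega\to[0,1]$,

$$\mathbb E\prod_{j=1}^D(1-f(\omega_j))=\mathbb E(1-f_B)^D\le\mathbb E\frac1{1+Df_B}\le\frac2D(\mathbb Ef)^{-1-288/m}. \tag{5}$$

The last step is (4) applied to $(1+Df)/(1+D)$, which is at least $f$.

### A layered graph

A *labeled graph* has an ordered vertex set and positive vertex weights $c$ of total one. Each vertex has a label, and the label of a vertex drawn from $c$ has distribution $\nu$. Each vertex also has a *list* of earlier vertices, possibly with repetitions. The edges join each vertex to the members of its list. Let $n(u,v)$ be the number of occurrences of $u$ in the list of $v$, and let $\alpha(G)$ be the maximum weight of an independent set.

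Suppose that samplers $\mathcal S_1,\dots,\mathcal S_r$ on $(\Omega,\nu)$ are given. Let $G_{r+1}$ be $\Omega$ itself, with weights $\nu$ and empty lists. For $i=r,\dots,1$, *step $i$* builds $G_i$ from $G_{i+1}$. It creates $d^2$ layers in turn, each carrying a probability measure. Layer $l$ is defined by the following experiment.

1. Draw a pool $B$ of $\mathcal S_i$. If $l\le d$, let $A$ be the empty tuple and stop.
2. Otherwise, draw $D_i$ labels independently from $B$.
3. For each of these labels, independently draw a vertex from the average of the measures of layers $l-d,\dots,l-1$, conditioned on having that label. Let $A$ be the tuple of these vertices.

For each possible outcome $(B,A)$, layer $l$ contains a copy of $G_{i+1}$. The copy keeps its labels, and its weights are multiplied by the probability of the outcome. The tuple $A$ is appended to the list of every vertex of the copy.

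In every layer the labels have distribution $\nu$. The weight function of $G_i$ is the average of the $d^2$ layer measures. Vertices are ordered by layer, then by copy, and then as in $G_{i+1}$.

**Lemma 1.** *The graph $G_1$ has the following properties.*

*(a) Every list has at most $d$ entries, so $G_1$ is $d$-degenerate. Also, $\sum_v c_v\,n(u,v)\le d\,c_u$ for every $u$.*

*(b) If each $\mathcal S_i$ has quality $m_i$, then $\alpha(G_1)\le C_1/d$, where $C_1$ is an absolute constant.*

*(c) Let $T\subseteq\Omega$ have $\nu(T)\ge\gamma/2$. Suppose that, for each $i$, $D_i$ labels drawn from one pool of $\mathcal S_i$ include a member of $T$ with probability at most $3\gamma m_i$. Then $G_1$ has an independent set of weight at least $\gamma/4$ in which every list has at least $D_1$ entries.*

**Proof.** (a) Step $i$ adds at most $D_i$ entries to each list. Each entry of $A$ is distributed as the average of the $d$ preceding layers. Hence each of the at most $d$ layers that can use $u$ adds $D_ic_u/d$ to the sum in (a). Both sides of the inequality scale together when a graph is copied. The claims now follow from (3).

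(b) Suppose $\alpha(G_{i+1})\le K_{i+1}/d$ with $K_{i+1}\ge1$. Put

$$\tau=288/m_i,\qquad s=\big(2K_{i+1}d^{1+\tau}/D_i\big)^{1/2}\ge1.$$

Let $I$ be independent in $G_i$, and let $\pi_l$ be its measure in layer $l$. For $l>d$, let $\bar\pi_l$ be the mean of $\pi_{l-d},\dots,\pi_{l-1}$.

Let $f(\omega)$ be the probability that the vertex drawn in item 3 for the label $\omega$ lies in $I$. Then $\mathbb Ef=\bar\pi_l$. A copy can meet $I$ only if its tuple $A$ avoids $I$, so (5) gives

$$\pi_l\le\frac{K_{i+1}}d\cdot\frac{2}{D_i\,\bar\pi_l^{\,1+\tau}}.$$

In particular, $\bar\pi_l\ge s/d$ implies $\pi_l\le s/d$.

Divide the layers into $d$ consecutive groups of size $d$, and consider a group other than the first. If it has no $l$ with $\bar\pi_l<s/d$, its values $\pi_l$ sum to at most $s$. Otherwise take the last such $l$. The earlier layers of the group contribute at most $d\bar\pi_l<s$. Layer $l$ contributes at most $1$, and the later layers contribute at most $s$. Therefore

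$$c(I)\le\frac{d+3s(d-1)}{d^2}\le\frac{4s}d,$$

and we may take $K_i=4s$. Since $d^\tau\le e^{288i^2}$ and $d/D_i\le2^{i+1}$,

$$\ln K_i\le\tfrac12\ln K_{i+1}+147i^2.$$

Starting from $K_{r+1}=d$, we get $\ln K_1\le2^{-r}L+147\sum_{i\ge1}i^22^{1-i}\le1765$.

(c) Call a vertex *good* if its label is in $T$ and no member of its list has a label in $T$. Good vertices are pairwise non-adjacent. In $G_{r+1}$ they have weight $\nu(T)$.

A vertex of a copy is good if it was good in $G_{i+1}$ and the labels of $A$ avoid $T$. So in each layer of $G_i$ the good vertices have measure at least $1-3\gamma m_i$ times their weight in $G_{i+1}$. Discard the first $d$ layers of $G_1$. By (3), the remaining good vertices have weight at least $(1-1/d)\cdot\frac23\cdot\frac\gamma2\ge\gamma/4$. □

### Samplers from small-set expansion

Consider a small-set expansion instance with $\eta\le\gamma/(2d)$, so that $\delta\le\gamma/d$. Put

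$$R_0=\lceil\gamma/\delta\rceil,\qquad R_1=\lceil\gamma/(d\delta)\rceil.$$

Then $R_0\delta\le2\gamma$ and $R_1\delta\le2\gamma/d$. A label is a multiset of $R_0+R_1$ points of $X$, and $\nu$ is obtained by choosing these points independently and uniformly.

For $m=m_i$, the sampler $\mathcal S_i$ is defined as follows. Its pool consists of independent uniform blocks $B_1,\dots,B_{R_0}\in X^m$. To draw a label, choose a uniform entry of each block $B_j$ and take one step of the walk $P$ from it, reaching a point $a_j$. Then add $R_1$ independent uniform points. Unconditionally, all $R_0+R_1$ points are independent and uniform, as required.

We show that these samplers have the desired quality in the No case.

**Lemma 2.** *In the No case, if $|h|\le1$ and $\mathbb E|h|\le\delta$, then $\|Ph\|^2\le10\eta^{1/3}\delta$.*

**Proof.** We may assume $h\ge0$. Put $t=\eta^{1/3}$. The set $Y=\{h>t\}\cup\{Ph>t\}$ has measure at most $2\delta/t$. If its measure is less than $\delta$, enlarge it to measure $\delta$.

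A random subset of $Y$ of measure $\delta$ contains any two given points of $Y$ with probability at least $t^2/8$. Hence $\langle1_Y,P1_Y\rangle\le8\eta\delta/t^2=8t\delta$.

Now $\|Ph\|^2=\mathbb E[h(a)\,(Ph)(b)]$ for a random step $(a,b)$ of the walk. The events $h(a)\le t$ and $(Ph)(b)\le t$ each contribute at most $t\delta$. In the remaining case $a,b\in Y$, which contributes at most $8t\delta$. □

**Lemma 3.** *If $\eta$ is small enough in terms of $d$, then in the No case each $\mathcal S_i$ has quality $m_i$.*

**Proof.** Write $m=m_i$ and $\tau=288/m\le1$. In this proof, constants in $O(\cdot)$ depend only on $d$. Regard $f:\Omega\to[1/(d+1),1]$ as a symmetric function of $a_1,\dots,a_{R_0+R_1}$, and let $F_j=\mathbb E[f\mid a_1,\dots,a_j]$.

*One coordinate.* Fix $j\le R_0$ and $a_1,\dots,a_{j-1}$. Consider $\xi=F_j/F_{j-1}$ as a function of $a_j\in X$. It has mean one and takes values in $[1/(d+1),d+1]$.

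At least $R_1$ coordinates remain unfixed. The centered conditional expectations of $f$ given one of these coordinates are mutually orthogonal projections of $f$. By symmetry they have equal variances, so each has variance at most $1/R_1$. Thus

$$\operatorname{Var}\xi\le(d+1)^2/R_1=O(\delta).$$

Put

$$U=\xi^{1+\tau},\qquad \bar U=\mathbb E[U(a_j)\mid B_j]=\frac1m\sum_{b\in B_j}(PU)(b).$$

We claim that

$$\mathbb E[1/\bar U]\le1+O(\eta^{1/3}\delta). \tag{6}$$

Let $Q=\mathbb E[(\xi-1)^21_{\xi\le2}]$. The function $t^{1+\tau}$ is convex, with second derivative at least $\tau/2$ on $(0,2]$. Also $\mathbb E\xi^{1+\tau}\le\mathbb E\xi^2$. Hence

$$\tau Q/4\le\mathbb EU-1\le\operatorname{Var}\xi=O(\delta). \tag{7}$$

Split $U-1$ into its parts on $\{\xi\le2\}$ and on $\{\xi>2\}$. Since $|U-1|\le|\xi^2-1|$, the first part has squared norm at most $9Q$. The second part is bounded by $O(1)$, and by Chebyshev's inequality its support has measure $O(\delta)$. After rescaling, Lemma 2 applies to it. Therefore

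$$\|P(U-1)\|^2\le18Q+O(\eta^{1/3}\delta).$$

The entries of $B_j$ are independent and $\delta\le2\eta$, so

$$\mathbb E(\bar U-1)^2=(\mathbb EU-1)^2+\frac{\operatorname{Var}(PU)}m\le\frac{18Q}m+O(\eta^{1/3}\delta). \tag{8}$$

The set $\{PU<1/2\}$ has measure at most $4\|P(U-1)\|^2=O(\delta)$. If $\bar U<1/4$, at least two entries of $B_j$ lie in this set, so $\Pr(\bar U<1/4)=O(\delta^2)$. In all cases $\bar U\ge(d+1)^{-2}$. The identity $1/t=1-(t-1)+(t-1)^2/t$ now gives

$$\mathbb E[1/\bar U]\le1-(\mathbb EU-1)+4\,\mathbb E(\bar U-1)^2+O(\delta^2).$$

Substitute (7) and (8). The terms in $Q$ cancel, because $\tau/4=72/m$. This proves (6).

*All coordinates.* Let $g=1/f_B$ and $H_j=\mathbb E[g\mid B_1,\dots,B_j]$. The pairs $(a_j,B_j)$ are independent. Conditionally on the first $j-1$ pairs, the Cauchy–Schwarz inequality gives

$$\mathbb E\big[F_j^{1+\tau}H_j^2\big]=F_{j-1}^{1+\tau}\,\mathbb E\big[\bar UH_j^2\big]\ge\frac{F_{j-1}^{1+\tau}H_{j-1}^2}{\mathbb E[1/\bar U]}.$$

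Since $R_0\delta\le1$, the $R_0$ bounds in (6) have product at most $2$ when $\eta$ is small. Using $F_{R_0}\le1$, we obtain

$$\tfrac12(\mathbb Ef)^{1+\tau}(\mathbb Eg)^2\le\mathbb E\big[F_{R_0}^{1+\tau}g^2\big]\le\mathbb E\big[F_{R_0}g^2\big]=\mathbb E\big[f_Bg^2\big]=\mathbb Eg.$$

This is (4). □

**Proposition 1.** *Assume SSEH, and fix a large $d$. For labeled graphs satisfying Lemma 1(a), the following cases are NP-hard to distinguish:*

- *some independent set has weight at least $1/(120\ln d)$, and its vertices have lists with at least $\lfloor d/2\rfloor$ entries;*
- *every independent set has weight at most $C_1/d$.*

**Proof.** Choose $\eta$ as in Lemma 3, take $\delta$ from SSEH, and build $G_1$ from the samplers above. The numbers of steps and layers, and the sizes of labels, pools and tuples, are constants. So $G_1$ and its rational weights are computed in polynomial time.

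In the No case, Lemmas 3 and 1(b) give $\alpha(G_1)\le C_1/d$.

In the Yes case, let $T$ consist of the labels that meet $Z$. Then $\nu(T)\ge1-e^{-\gamma}\ge\gamma/2$. If one of $D_i$ labels drawn from a pool meets $Z$, then one of three events occurs:

- the pool meets $Z$, which has probability at most $m_iR_0\delta\le2\gamma m_i$;
- a step of the walk enters $Z$ from outside, which has probability at most $D_iR_0\eta\delta\le2\gamma$;
- an added uniform point lies in $Z$, which has probability at most $D_iR_1\delta\le2\gamma$.

The total is at most $3\gamma m_i$, so Lemma 1(c) applies. □

## 4. Performance of the semidefinite model

### Rounding

Fix $0<\varepsilon\le1/4$ and a feasible solution of (2). Call an edge *tight* if $z_{uv}<\varepsilon x_ux_v$. Both ends of a tight edge have $0<x_u<1$.

For $0<x_u<1$, let $g_u$ be the inner product of a common standard Gaussian vector with the unit vector $(y_u-x_uy_0)/\sqrt{x_u(1-x_u)}$. For the other vertices, let $g_u$ be an independent standard normal variable. Given $k$ and $0<p\le6\ln k/k$, put

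$$\theta^2=2(1-\varepsilon)\ln k,\qquad\Lambda=(1-\varepsilon)\theta^2,\qquad M_u=e^{\theta g_u-\theta^2/2}.$$

Given the Gaussians, place each $u$ in $S$ independently with probability $x_u\min\{pM_u,\varepsilon^2\}$.

**Lemma 4.** *If $k$ is large enough in terms of $\varepsilon$, then:*

*(a) $\Pr(u\in S)\ge(1-\varepsilon)px_u$ for every vertex;*

*(b) $\Pr(u,v\in S)\le p^2x_ux_v\,e^{-\Lambda\sqrt{x_ux_v}}$ for every tight edge;*

*(c) $\Pr(u,v\in S)\le\varepsilon p\,z_{uv}$ for every other edge.*

**Proof.** Weighting by $M_u$ shifts the mean of $g_u$ to $\theta$. Hence

$$\mathbb E\big[M_u1_{pM_u\le\varepsilon^2}\big]=\Pr\big(\theta g_u\le\ln(\varepsilon^2/p)-\theta^2/2\big).$$

The threshold is at least $\varepsilon\ln k-\ln(6\varepsilon^{-2}\ln k)$, while $\theta\le\sqrt{2\ln k}$. So this probability tends to one, which gives (a).

On a tight edge, the correlation of $g_u$ and $g_v$ is

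$$\rho=\frac{z_{uv}-x_ux_v}{\sqrt{x_u(1-x_u)x_v(1-x_v)}}\le-(1-\varepsilon)\sqrt{x_ux_v}.$$

Since $\mathbb E[M_uM_v]=e^{\theta^2\rho}$, (b) follows. On any other edge, $\Pr(u,v\in S)\le x_ux_v\,\varepsilon^2p\,\mathbb EM_u\le\varepsilon pz_{uv}$. □

**Proposition 2.** *For large $d$, any feasible solution of (2) on a $d$-degenerate graph can be rounded in polynomial time to a random set $S'$ such that, for all vertices and edges,*

$$\Pr(u\in S')\ge\frac{\ln d}{16d}\,x_u,\qquad\Pr(u,v\in S')\le\frac{\ln d}{16d}\,z_{uv}.$$

*In particular, (1) can be approximated with ratio $\ln d/(16d)$ on these graphs.*

**Proof.** Use Lemma 4 with $\varepsilon=1/4$, $k=d$ and $p=L/(4d)$. Then $\Lambda\ge L$. Let $V_1=\{u:x_u\ge1/L\}$. Obtain $S_1$ from $S\cap V_1$ by deleting the later end of every tight edge inside it.

For a tight edge $uv$ in $V_1$, put $t=Lx_u$. Then $\Lambda\sqrt{x_ux_v}\ge\sqrt t$, so

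$$\Pr(u,v\in S)\le\frac{px_v}{4d}\,te^{-\sqrt t}\le\frac{px_v}{4d}.$$

Each $v\in V_1$ has at most $d$ earlier neighbors. It therefore lies in $S_1$ with probability at least $\frac34px_v-\frac14px_v=px_v/2$. Every edge lies inside $S_1$ with probability at most $pz_{uv}/4$.

Let $S_2$ be a uniformly chosen class of a greedy $(d+1)$-coloring. It contains no edge, and it contains each $v\notin V_1$ with probability $1/(d+1)\ge px_v/2$. Let $S'$ be $S_1$ or $S_2$, each with probability one half. □

### A matching gap

**Proof of Theorem 2.** Proposition 2 with $z=0$ gives the upper bound.

For the lower bound, let $\nu$ be uniform on $\Omega=\{-1,1\}^N$, with $N$ large. The pool of $\mathcal S_i$ is a uniform point $B\in\Omega$. A label is a copy of $B$ with independent noise, so that corresponding coordinates have correlation $m_i^{-1/2}$.

Borell's inequality (Borell, 1982; Mossel et al., 2006) states that $\|f_B\|_b\ge\|f\|_a$ whenever $f>0$, $b<a<1$ and the squared correlation is at most $(1-a)/(1-b)$. Take $b=-1$ and $a=1-2/m_i$. For $f\le1$ this gives $\mathbb E[1/f_B]\le(\mathbb Ef)^{-1/a}$, which implies (4). So $\alpha(G_1)\le C_1/d$ by Lemma 1(b).

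We now construct the vectors. Define $\kappa_i=\gamma+\sum_{j<i}\kappa_j^2m_j$. By (3) and induction, $\kappa_i\le2\gamma$ and $\sum_j\kappa_j^2m_j\le\gamma$. For a vertex $v$ of $G_1$, let $\omega(v)$ be its label, and let $B^i(v)$ be the pool of the copy of $G_{i+1}$ that contains it. Put

$$h_v=N^{-1/2}\Big(\omega(v)-\sum_i\kappa_i\sqrt{m_i}\,B^i(v)\Big).$$

In every layer at every step, the label and the pools of a random vertex are independent and uniform. Draw $v$ from $c$, and let $u$ be the entry in a given position of the tuple appended to its list at step $i$, if there is one. Then:

- $B^j(u)=B^j(v)$ for $j<i$;
- $\omega(u)$ is a noisy copy of $B^i(v)$ with correlation $m_i^{-1/2}$;
- every other pair among the labels and pools of $u$ and $v$ is independent.

By the law of large numbers, as $N\to\infty$,

$$\langle h_u,h_v\rangle\to\sum_{j<i}\kappa_j^2m_j-\kappa_i=-\gamma,\qquad\|h_v\|^2\to1+\sum_j\kappa_j^2m_j\le1+\gamma$$

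in probability. Call $v$ *typical* if $\|h_v\|^2\le3/2$ and $|\langle h_u,h_v\rangle+\gamma|\le1/(16d)$ for all $u$ in its list. For large $N$, the typical vertices have weight at least $1/2$.

Set $y_v=0$ if $v$ is not typical. Take orthonormal vectors $y_0,e_v,e'_v$, orthogonal to all the $h_v$. For typical $v$, set

$$y_v=\frac\gamma2y_0+\frac{\sqrt\gamma}2\Big(h_v+\frac12e_v+\sum_ut_{uv}e_u\Big)+s_ve'_v,$$

where $u$ runs over the typical earlier neighbors of $v$. Such a pair $u,v$ has $\langle y_u,y_v\rangle=0$ exactly when

$$t_{uv}=-2\Big(\gamma+\langle h_u,h_v\rangle+\sum_{u'}t_{u'u}t_{u'v}\Big),$$

where $u'$ runs over their common typical earlier neighbors. This defines $t_{uv}$ recursively, in the order of $v$ and then of $u$. By induction, $|t_{uv}|\le1/(4d)$.

Without its last term, $y_v$ has squared norm at most $\frac\gamma4\big(\gamma+\frac74+\frac1{16d}\big)\le\gamma/2$. Choose $s_v$ so that $\|y_v\|^2=\gamma/2=\langle y_0,y_v\rangle$. The theta function is then at least $\gamma/4=1/(120\ln d)$. □

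## 5. Two applications to the max-out min-in problem

### Arbitrary weighted graphs

We use Theorem 3.1 of Austrin et al. (2011). For edge weights of total one, put $\mu(S)=\frac12\sum_{u\in S}\deg(u)$. Let $\Gamma_\rho(t)$ be the probability that two standard normal variables with correlation $\rho$ both fall below their $t$-quantile. Under the UGC, for all $\zeta\in(0,1/2)$ and $\varepsilon>0$, the following cases are NP-hard to distinguish:

- some independent set has $\mu(S)\ge\zeta-\varepsilon$;
- every set has $w(S)\ge\Gamma_\rho(\mu(S))-\varepsilon$, where $\rho=-\zeta/(1-\zeta)$.

We also use the Gaussian form of Borell's inequality, which gives $\Gamma_\rho(t)\ge t^{2/(1-|\rho|)}$.

**Proof of Theorem 3.** Write $\beta=3\lambda$. The objective of (2) becomes $\sum_{uv\in E}w_{uv}(x_u+x_v-\beta z_{uv})$. Apply Lemma 4 to an optimal solution, with $k=\beta$ and $p=e\Lambda/\beta$. On a tight edge, with $s=\sqrt{x_ux_v}$,

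$$\beta\Pr(u,v\in S)\le ps\cdot e\Lambda s\,e^{-\Lambda s}\le ps\le\tfrac p2(x_u+x_v).$$

On any other edge, $\beta\Pr(u,v\in S)\le\varepsilon p\beta z_{uv}$. Since $z_{uv}\ge0$ and $\varepsilon\le1/4$, every edge satisfies

$$\Pr(u\in S)+\Pr(v\in S)-\beta\Pr(u,v\in S)\ge(\tfrac12-\varepsilon)\,p\,(x_u+x_v-\beta z_{uv}).$$

Summing over the edges gives ratio $(1-2\varepsilon)(1-\varepsilon)^2e\ln\beta/\beta$. Here $\varepsilon$ may tend to zero as $\beta$ grows.

For the hardness, take $\zeta=1/(2\ln\beta)$ and $b=1/(1-2\zeta)$, so that $2/(1-|\rho|)=1+b$. In the first case above, the optimum is at least $1/\ln\beta-2\varepsilon$. In the second case it is at most

$$\beta\varepsilon+\max_{t\ge0}\,(2t-\beta t^{1+b}).$$

The maximizer satisfies $t^b=2/((1+b)\beta)\le1/\beta$. So the maximum is $2tb/(1+b)\le b\beta^{-1/b}=be/\beta$. Letting $\varepsilon\to0$, every ratio above $be\ln\beta/\beta$ is NP-hard to attain. Finally, $b\to1$ as $\beta\to\infty$. □

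### Degenerate graphs and independent dominating sets

**Proof of Theorem 1.** Part (a) follows from Proposition 2 when $k=d$, and from Theorem 3 when $k=3\lambda$. Part (b) for MWIS is Proposition 1. It remains to transfer that gap to the other two problems.

*MOMIP($\lambda$).* Apply Proposition 1 with $d'=\min\{d,\lfloor3\lambda/2\rfloor\}$ in place of $d$, so that $k/3\le d'\le k$. For $u$ in the list of $v$, put $w_{uv}=c_v\,n(u,v)$. By Lemma 1(a), $\deg(v)\le2d'c_v$ for every vertex $v$.

If $S$ contains an edge, deleting its later end $v$ changes $\phi_\lambda$ by at least $3\lambda c_v-2d'c_v\ge0$. So some optimal set is independent. In the No case, the optimum is therefore at most $2C_1$. In the Yes case it is at least $\lfloor d'/2\rfloor/(120\ln d')$. The quotient is $O(\ln k/k)$.

*ICP.* Apply Proposition 1 with $d'=\lfloor d/2\rfloor$, and let $(V,E)$ be the resulting simple graph. Put $N=d'|V|+|E|$ and $n_u=\lceil Nc_u\rceil$. Take $d'$ disjoint copies of the graph. For each $u\in V$, add $n_u$ new cliques of size $d'$, and join all their vertices to the $d'$ copies of $u$. The new vertices have degree $2d'-1$. Placing them last shows that the resulting graph is $d$-degenerate.

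In the Yes case, the copies of the heavy independent set cover at least $d'^2N/(120\ln d')$ edges.

In the No case, the part of an independent set that lies in one copy covers at most

$$|E|+d'\big(NC_1/d'+|V|\big)=(C_1+1)N$$

edges. There are at most $2N$ cliques, and each supplies at most one vertex, of degree less than $2d'$. Hence every independent set covers at most $(C_1+5)d'N$ edges. The quotient is $O(\ln d/d)$. □

## 6. Conclusions and perspectives

Under SSEH, a single parameter $k=\min\{d,3\lambda\}$ governs the approximability of the generalized MOMIP on weighted $d$-degenerate graphs, and for large $k$ the optimal ratio is $\Theta(\log k/k)$. The same order holds for weighted independent sets and for the independent dominating set problem of Cerdeira et al. (2023). The order $\log^2d/d$, known up to $\log\log d$ factors for maximum degree $d$ and unit weights, thus does not extend to weighted degenerate graphs.

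These results are asymptotic. The constant $C_1$ is very large, and nothing is claimed about the optimal ratio at $\lambda=1$.

Two questions remain. The first is whether Theorem 1(b) holds assuming only P $\ne$ NP. By Lemma 1, it would suffice to obtain samplers with the same Yes and No properties from an NP-hard problem. The second is to find the leading constant for degenerate graphs, as Theorem 3 does for a finite penalty.
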